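\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\SC}{\textsc}
\newcommand{\SF}{\mathsf}
\newcommand{\ra}{\rightarrow}
\newcommand{\vect}{\mathbf}
\newcommand{\TG}{\textsc{tg}}
\newcommand{\TR}{\textsc{tr}}
\newcommand{\POS}{\textsc{pos}}
\newcommand{\CHASE}{\mathsf{chase}}

\title{A Decidable Class of Tuple Generating Dependencies with Unguarded Triangles: The Track-Restricted Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce the class of \emph{track-restricted} tuple-generating dependencies (TGDs), and prove that both conjunctive query answering and membership are decidable for it. In this class, guarded rules, sticky rules and transitivity rules may be mutually recursive. The main restrictions are that only guarded rules derive guards, and that sticky rules do not join on cyclically generated nulls taken from transitive atoms. For constant-free rules, the class strictly contains the weakly-acyclic, weakly-guarded, glut-guarded and weakly-recursive classes and, in single-head form, the weakly-sticky-join, shy and tame classes. Some of its members have no finite model property, no first-order rewritings and no universal models of finite treewidth. We also prove that the triangularly-guarded class, proposed earlier as a decidable extension of the same seven classes, is undecidable.
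\end{abstract}

\section{Introduction}

In ontological query answering, a database $D$ comes with a set $\Sigma$ of tuple-generating dependencies (TGDs), and one asks whether $D\cup\Sigma\models Q$ for a boolean conjunctive query $Q$. This problem, BCQ-Ans, is undecidable \cite{BV81}. It is decidable for the \emph{weakly-acyclic} (\SC{wa}) \cite{FKMP05}, \emph{weakly-guarded} (\SC{w-guarded}) \cite{CGK13}, \emph{weakly-sticky-join} (\SC{wsj}) \cite{CGP12}, \emph{shy} (\SC{shy}) \cite{LMTV12} and \emph{weakly-recursive} (\SC{wr}) \cite{CR12} classes.

A second line of work combines such conditions. The \emph{glut-guarded} class (\SC{g-guarded}) combines acyclicity with guardedness \cite{KR11}, and the \emph{tame} class (\SC{tame}) combines guardedness with stickiness \cite{GMP13}. Asuncion and Zhang \cite{AZ18} proposed the \emph{triangularly-guarded} class ($\TG$) as a decidable extension of all seven classes. It forbids recursive unguarded ``triangles'', of which transitivity is the typical case.

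On the model-theoretic side, guarded \cite{BGO14}, sticky \cite{GM17} and shy \cite{ALM17} TGDs have the \emph{finite model} (FM) property: a query that is not entailed fails in some finite model. The decidability of $\TG$ is argued in \cite{AZ18} through this property. Such an argument cannot accommodate transitivity, which can force every countermodel to be infinite.

Transitivity is also a known source of undecidability. This is so for guarded rules \cite{GPT13} and for rules with an acyclic dependency graph \cite{BBMR15}. Decidability holds for frontier-guarded rules whose guards are not transitive \cite{ABBV18}, and for linear rules under a safety condition \cite{BBMR15}; the linear case is studied further in \cite{FGM26}. Regular path queries are decidable under sticky rules \cite{OR24}, but there the paths do not feed back into the rules. None of these settings covers the following set.

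\begin{example}\label{ex:main}
Let $\Sigma_1$ consist of the rules
\begin{align*}
\sigma_1:\ &\SF{t}(X,Y)\wedge\SF{t}(Y,Z)\ra\SF{t}(X,Z),\\
\sigma_2:\ &\SF{t}(X,Y)\wedge\SF{t}(X',Y')\ra\exists Z\,\SF{u}(X,Y',Z),\\
\sigma_3:\ &\SF{u}(X,Y,Z)\ra\SF{t}(Y,Z),\\
\sigma_4:\ &\SF{u}(X,Y,Z)\wedge\SF{u}(X',Y',Z)\ra\SF{v}(X,Y',Z),\\
\sigma_5:\ &\SF{e}(X,Y)\wedge\SF{v}(X,Y,W)\ra\exists Z\,\SF{e}(Y,Z)\wedge\SF{t}(X,Z).
\end{align*}
One recursive cycle passes through a transitivity rule, a cross product that invents nulls, a join on those nulls, and a rule with a guarded frontier.
\end{example}

We define the \emph{track-restricted} class ($\TR$), which contains $\Sigma_1$, and prove that BCQ-Ans is decidable for it (Theorem~\ref{thm:main}). It strictly contains the seven classes above, where rules are constant-free and \SC{wsj}, \SC{shy} and \SC{tame} are taken in single-head form (Theorem~\ref{thm:compare}). We thus obtain the decidable unification sought in \cite{AZ18}, and extend it to rule sets without the FM property. We use no result of \cite{AZ18}. In fact, its decidability and FM claims fail for $\TG$ as defined there (Theorem~\ref{thm:tg}). Our procedure comes with no complexity bound.

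Several ingredients have earlier sources. Our condition on guards comes from \cite{GMP13,ABBV18}, and our analysis of nulls from \cite{KR11,LMTV12,AZ18}. Rewriting into queries with paths is used in \cite{BBMR15}, and monadic second-order rewritings are combined with bounded treewidth in \cite{RK13}. Searching for a regular invariant, and using Higman's lemma to obtain regularity, are techniques from channel systems \cite{Pachl87,AJ96}. Our main step is to show that such invariants exist when transitivity and joins on nulls are both present (Theorem~\ref{thm:inv}).

Section 2 fixes the background. Section 3 explains why $\TG$ fails and defines $\TR$. Section 4 proves the main results and closes with some remarks.

\section{Preliminaries}

\subsection{Basic notions and notations}

Schemas are finite, and $r[i]$ is the $i$-th \emph{position} of the predicate $r$. An \emph{instance} is a countable relational structure. We write it as a set of atoms, although it may have isolated elements. A \emph{database} is a finite set of atoms over a nonempty finite set of constants. As in \cite{AZ18}, rules and input queries mention no constants. The conjunctive queries (CQs) that we construct may contain equalities and constants. A UCQ is a finite disjunction of CQs. We write MGU for most general unifier and MSO for monadic second-order logic.

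\begin{theorem}[\cite{Courcelle89}]\label{thm:mso}
Given an MSO sentence and a number $k$, it is decidable whether the sentence has a countable model of treewidth at most $k$.
\end{theorem}

\begin{theorem}[\cite{Higman52}]\label{thm:higman}
For a finite alphabet $A$, every subset of $(A^*)^m$ has finitely many minimal elements in the componentwise subsequence order.
\end{theorem}

The tuples above a given tuple form a product of regular languages. Taking complements, every downward closed subset of $(A^*)^m$ is therefore a finite union of products of regular languages.

\subsection{TGDs, BCQ-Ans and Chase}

A TGD, or \emph{rule}, is a sentence $\Phi(\vect X,\vect Y)\ra\exists\vect Z\,\Psi(\vect Y,\vect Z)$, whose \emph{body} $\Phi$ and \emph{head} $\Psi$ are nonempty conjunctions of atoms. The variables $\vect Y$ common to both form its \emph{frontier}. Different rules are tacitly renamed apart. A \emph{transitivity rule} has the form of $\sigma_1$. An atom is \emph{compatible} with a head atom of $\sigma$ if the two have a unifier that identifies no existential variable of $\sigma$ with another variable of $\sigma$.

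A \emph{chase step} matches a body and adds the head, with fresh nulls for $\vect Z$. We write $\CHASE(I,\Sigma)$ for the result of a fair sequence of steps that applies each rule once for each frontier tuple $\vect a$. In $\CHASE(D,\Sigma)$, the null created for $Z$ is named $f_Z(\vect a)$. We have $D\cup\Sigma\models Q$ iff $\CHASE(D,\Sigma)\models Q$, so entailment is semidecidable.

A set $\Sigma$ is \emph{UCQ-rewritable} if for each CQ $q$ there is a UCQ $q'$ such that $\CHASE(I,\Sigma)\models q(\vect a)$ iff $I\models q'(\vect a)$, for all $I$ and all $\vect a$ in $I$. Such a $q'$ can then be computed \cite{KLMT15}. Weakly-recursive sets are UCQ-rewritable and can be recognized effectively \cite{CR12}. We need nothing else about them.

\subsection{Cyclically-affected arguments}

For an existential variable $Z$ of $\Sigma$, let $\POS(Z)$ be the least set that contains the head positions of $Z$ and satisfies the following condition: if all body positions of a frontier variable of some rule lie in $\POS(Z)$, then so do its head positions. We say that $Z$ \emph{attacks} a body variable if all body positions of that variable lie in $\POS(Z)$. By induction, a null $f_Z(\vect a)$ occurs in $\CHASE(D,\Sigma)$ only at positions of $\POS(Z)$.

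Write $Z\rightsquigarrow Z'$ if $Z$ attacks a frontier variable of the rule of $Z'$. An existential variable is \emph{cyclic} if it lies on, or is reachable from, a cycle of $\rightsquigarrow$.

If $Z$ is cyclic, then every position of $\POS(Z)$ has \emph{infinite rank}. That is, in the dependency graph of \cite{FKMP05} it is reachable from a cycle with a special edge. Indeed, each position of $\POS(Z)$ is reachable from a head position of $Z$. Hence $Z\rightsquigarrow Z'$ gives a path with a special edge from some head position of $Z$ to every head position of $Z'$.

\section{Track-Restricted (TR) TGDs}

We first explain why a replacement for $\TG$ is needed.

\subsection{Triangular-components do not ensure decidability}

In \cite[Definition 1]{AZ18}, the \emph{extension} $\Sigma^+$ is generated from the body--head pairs of $\Sigma$. Given pairs $\langle B_1,H_1\rangle$ and $\langle B_2,H_2\rangle$, renamed apart, one takes the MGU of a part of $H_1$ and a part of $B_2$. The new body consists of $B_1$ and the rest of $B_2$, and the new head is $H_2$, all under this MGU. As usual, the MGU leaves variables outside the unified atoms untouched.

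A \emph{recursive triangular-component} requires, among other things, a pair $\langle B,H\rangle\in\Sigma^+$ and two distinct variables of $B$ that occur together in one atom of $H$ \cite[Definition 2, Condition 4]{AZ18}. A set without such components is in $\TG$.

\begin{theorem}[\textbf{\textit{Undecidability of TG}}]\label{thm:tg}
BCQ-Ans under $\TG$ is undecidable, and $\TG$ does not have the FM property.
\end{theorem}

\begin{proof}
Take any $D$, $\Sigma$ and $Q$. Replace each atom $r(s_1,\ldots,s_n)$ with $n\geq1$ by $r_1(s_1,W)\wedge\dots\wedge r_n(s_n,W)$. Here $W$ is new for each atom: it is a constant in $D$, universal in a body, and existential in a head or in $Q$. Call the results $D'$, $\Sigma'$ and $Q'$.

A countermodel for the original problem gives one for the new problem, by adding one element $W$ for each atom. Conversely, a countermodel for the new problem gives one for the original, by defining $r$ as $\exists W\bigwedge_i r_i(X_i,W)$. Both translations preserve finiteness.

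For every $\langle B,H\rangle\in(\Sigma')^+$, each non-nullary atom of $H$ has the form $r_i(X,W)$ with $W$ absent from $B$. This holds for the rules of $\Sigma'$. It is inherited by each new pair, because such a $W$ of $H_2$ occurs in none of $B_1$, $H_1$ and $B_2$. So there is no recursive triangular-component, and $\Sigma'\in\TG$. The two claims now follow from the corresponding facts about arbitrary TGDs; see \cite{BV81} and Example~\ref{ex:check}.
\end{proof}

The difficulty is that a null can tie two values together although no single atom contains both. We shall therefore restrict the joins made in a derivation, whatever the shape of its last atom.

\subsection{Track-restricted TGDs}

Consider a partition of $\Sigma$ into four possibly empty sets $\Sigma_g$, $\Sigma_s$, $\Sigma_t$ and $\Sigma_f$. The rules of $\Sigma_s$ have one head atom. The rules of $\Sigma_t$ are transitivity rules, and their predicates are called \emph{transitive}.

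The \emph{wild} variables form the least set that contains the cyclic variables and the existential variables of the rules outside $\Sigma_g$, and is closed under $\rightsquigarrow$-successors. A variable is \emph{harmful} in a collection of atoms if, for some wild $Z$, all its positions in that collection lie in $\POS(Z)$.

\begin{definition}[\textbf{\textit{Unfoldings and tracks}}]
An \emph{unfolding} of a list of atoms is a finite forest with these atoms as roots, built as follows. Each inner node receives a private copy of a rule of $\Sigma_s$, and its children are the body atoms of that copy. Each inner node is equated with the head of its rule, and the MGU of all these equations is applied to the forest. The MGU must exist, and must not identify an existential variable with a constant or with another variable of the same copy.

A \emph{track} is an unfolding of one atom whose arguments are distinct variables.
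\end{definition}

The \emph{trivial} unfolding has no inner nodes. A \emph{source} of a variable $X$ of an unfolding is a leaf containing $X$, or an inner node at which $X$ is the image of an existential variable. Starting at any occurrence of $X$ and following frontier variables downwards, we reach a source. We call $X$ \emph{split} if it has at least two sources. Intuitively, a split variable tests two independently obtained values for equality.

\begin{definition}[\textbf{\textit{Track-restricted TGDs}}]\label{def:tr}
A set $\Sigma$ is \emph{track-restricted}, written $\Sigma\in\TR$, if it has a partition as above that satisfies the following conditions.
\begin{description}
\item[\rm(G)] If a rule of $\Sigma_g$ has frontier variables that are harmful in its body, then one body atom, the \emph{guard}, contains them all. The guard is compatible with no head atom of a rule outside $\Sigma_g$.
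\item[\rm(S)] In every track, each harmful split variable occurs in the root.
\item[\rm(T)] In every track, a harmful variable that occurs in a leaf with a transitive predicate is not split, and occurs only once in that leaf.
\item[\rm(F)] $\Sigma_f$ is weakly-recursive, and none of its head predicates occurs in a body of $\Sigma_s\cup\Sigma_t$.
\end{description}
\end{definition}

The rules of $\Sigma_g$ may derive any predicate, and may use any predicate outside their guards. The four parts can therefore be mutually recursive.

\begin{example}\label{ex:check}
For $\Sigma_1$, take $\Sigma_t=\{\sigma_1\}$, $\Sigma_s=\{\sigma_2,\sigma_3,\sigma_4\}$ and $\Sigma_g=\{\sigma_5\}$, with guard $\SF{e}(X,Y)$. A track can use $\sigma_4$ only at its root. No leaf repeats a variable, and only the variable $Z$ of $\sigma_4$ can be split. This variable occurs in the root, and its sources are $\SF{u}$-atoms. Hence $\Sigma_1\in\TR$.

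Let $D=\{\SF{t}(a,b)\}$ and $Q=\exists X\,\SF{t}(X,X)$. Every $\SF{t}$-atom of the chase leads from an older term to a newer one, where $a$ counts as older than $b$. So $Q$ is not entailed. By $\sigma_2$ and $\sigma_3$, every model has an infinite $\SF{t}$-walk. By $\sigma_1$, this walk is an infinite clique in any model where $Q$ fails. Thus no countermodel, and hence no universal model, is finite or has finite treewidth. Finally, a database of $\SF{t}$-atoms entails $Q$ iff it has a directed cycle, so $Q$ has no first-order rewriting.
\end{example}

\section{Main Results and Concluding Remarks}

We show that every non-entailment under $\TR$ has a finite certificate. Fix $\Sigma\in\TR$, a partition as in Definition~\ref{def:tr}, and a database $D$.

Let $C$ be the least set that contains the constants of $D$, and contains $f_Z(\vect c)$ whenever $Z$ is not wild and each member of $\vect c$ is a constant of $D$ or a term $f_{Z'}(\cdots)\in C$ with $Z'\rightsquigarrow Z$. Variables that are not wild lie on no cycle, so $C$ is finite and computable. From now on, the members of $C$ are treated as distinct constants, present in every instance and fixed by homomorphisms. Let $U$ be $\CHASE(D,\Sigma)$, with $C$ added to its domain.

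An instance is \emph{well-sorted} if, for each element outside $C$ that occurs in an atom, there is a wild $Z$ such that all positions of the element lie in $\POS(Z)$. We use three facts.
\begin{itemize}
\item $U$ is well-sorted, since by induction its nulls $f_Z(\vect a)$ with $Z$ not wild belong to $C$.
\item Chase steps with rules outside $\Sigma_g$ preserve well-sortedness. This follows from the definition of $\POS$, as their existential variables are wild.
\item When atoms are matched in a well-sorted instance, each of their variables that is not harmful is sent into $C$.
\end{itemize}

\begin{definition}[\textbf{\textit{Path queries and invariants}}]
A \emph{path atom} $L(X,Y)$ is given by a regular language $L$ over a finite alphabet of CQs with two free variables. It holds for $(a,b)$ if there are $\varphi_1\cdots\varphi_n\in L$ and elements $a=a_0,\ldots,a_n=b$ satisfying all $\varphi_i(a_{i-1},a_i)$. A \emph{path query} is a UCQ that may also use path atoms.

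A path query $P(\vect Y)$ is an \emph{invariant} if the following holds. Whenever $J'$ results from a well-sorted $J$ by one chase step with $\Sigma_s\cup\Sigma_t$, and $J'\models P(\vect a)$ with $\vect a$ in $J$, then $J\models P(\vect a)$.
\end{definition}

Path queries are effectively expressible in MSO, using one set variable for each state of an automaton. Substituting words for path atoms shows that a path query is a possibly infinite disjunction of CQs, whose treewidth has a computable bound. In particular, it is preserved by homomorphisms.

\begin{lemma}\label{lem:check}
It is decidable whether a path query is an invariant.
\end{lemma}

\begin{proof}
Suppose that $J$, $J'=J\cup\{\alpha\}$ and $\vect a$ violate the definition. One of the CQs $E$ that make up $P$ has a match in $J'$ with answer $\vect a$. We may assume that its equalities have been eliminated. Let $S$ consist of $C$, the elements of the matched rule body, and the fresh nulls.

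In $E$, replace each variable sent into $S$ by its image. Then delete $\alpha$ and the fresh nulls, and add the matched body. Call the result $J_0$, and let $\vect a_0$ be its answer tuple. There is a homomorphism from $J_0$ to $J$ that sends $\vect a_0$ to $\vect a$ and sends no element outside $C$ into $C$. So $J_0$ is well-sorted and $J_0\not\models P(\vect a_0)$. The same chase step applies to $J_0$, and $J_0\cup\{\alpha\}\models P(\vect a_0)$.

The treewidth of this violation exceeds that of $E$ by at most $|S|$, which is bounded in terms of $C$ and $\Sigma$. Being a violation is an MSO property of $J'$: quantify $\vect a$ and the elements involved in the step, and note that $J$ is first-order definable from them. Now apply Theorem~\ref{thm:mso}.
\end{proof}

Rewriting a query with transitivity produces arbitrarily long paths. We shall represent rewritings so that, apart from a bounded part, they consist of steps that may be skipped.

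\begin{definition}[\textbf{\textit{Cells}}]
A \emph{cell} of \emph{degree} $d$ consists of a finite list $A$ of atoms and $d$ \emph{ports}, which carry terms $s_1,\ldots,s_d$. All terms are variables or members of $C$. The \emph{formula} of the cell is
\[\textstyle\varphi(x_1,\ldots,x_d)=\exists\vect V\,\big(\bigwedge A\wedge\bigwedge_i x_i=s_i\big),\]
where $\vect V$ lists its variables. The cell is \emph{admissible} if each harmful variable $X$ of each unfolding of $A$ satisfies:
\begin{description}
\item[\rm(A1)] if $X$ is split, then it is the image of a term carried by a port;
\item[\rm(A2)] if $X$ occurs in a transitive leaf, then it is not split and occurs only once in that leaf.
\end{description}
\end{definition}

An \emph{atomic cell} has one atom with distinct variables, and one port for each variable. Conditions (S) and (T) say that atomic cells are admissible. An \emph{equality cell} has no atoms, and all its ports carry the same variable. It is trivially admissible. Ports that carry a constant, or a variable occurring in no atom, have no effect on admissibility.

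\begin{lemma}\label{lem:cells}
The following operations preserve admissibility.
\begin{enumerate}
\item Replacing a variable by a member of $C$.
\item Taking the union of cells without common variables, or separating a cell into such parts.
\item Applying the MGU of two atoms of the cell, and keeping one copy of the resulting atom.
\item Replacing an atom $\beta$ by the body of $\sigma\in\Sigma_s$, and applying the MGU of $\beta$ and the head of $\sigma$. Here the MGU must not identify an existential variable with a constant, with another variable of $\sigma$, or with a variable of another atom of the cell.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) An unfolding of the new cell arises from an unfolding of the old one by replacing at most one variable by a constant. The other variables keep their occurrences.

(2) The unfoldings of the union are the disjoint unions of unfoldings of the parts.

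(3) Let $F'$ be an unfolding of the new cell. Let $F$ be the unfolding of the old cell that uses the same rules, with the same tree of rules below each of the two atoms. It exists because it imposes fewer equations. Say that two variables of $F$ \emph{overlap} if they occupy the same position in corresponding nodes of these two trees.

We obtain $F'$ from $F$ by unifying corresponding nodes. So a variable $X$ of $F'$ is a class of variables of $F$ connected by overlaps, and the sources of $X$ are the images of their sources. If $X$ is harmful, then so is every member of the class. Moreover, two overlapping variables also overlap at corresponding \emph{sources}: follow the same frontier variables downwards in both trees.

If no member is split, then all their sources have the same image, and $X$ is not split. So a split $X$ has a split member, which comes from a port. This proves (A1).

Suppose that a member occurs in a transitive leaf. By (A2), this is its only source, and it has one position there. Any member that overlaps it must then occur at that position of the corresponding leaf, and (A2) applies to this member too. By connectedness, this holds for the entire class. Hence $X$ satisfies (A2).

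(4) Take an unfolding of the new cell and put $\beta$ back above the body atoms. The result is an unfolding of the old cell, since the existential variables of $\sigma$ occur only in the restored node. Every other variable keeps its sources. A harmful variable stays harmful, because its new occurrences are head positions of frontier variables whose body positions all lie in the relevant $\POS(Z)$.
\end{proof}

\begin{definition}[\textbf{\textit{Diagrams}}]
A \emph{diagram} with answer variables $\vect Y$ is a finite family of admissible cells with disjoint variables, together with at most one \emph{terminal} for each $Y\in\vect Y$. A terminal counts as a cell of degree $1$, with no atoms and with formula $x_1=Y$. All ports are paired by \emph{wires}; a wire may join two ports of one cell. Every cell is declared \emph{hard} or \emph{soft}, and cells of degree at most $1$ are hard.

The \emph{strict reading} of a diagram is the conjunction of the formulas of its cells, with one existentially quantified variable for each wire. The \emph{lax reading} is the same, except that a soft cell contributes $\varphi\vee(x_1=\dots=x_d)$.

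A soft cell has \emph{weight} $d-2$, and a hard cell has weight $\max(d-1,0)$. The weight of a diagram is the sum of the weights of its cells.
\end{definition}

A \emph{match} of a diagram assigns values to its wires and to the variables of its cells, so as to witness the strict reading. Given a CQ $q(\vect Y)$, a diagram is \emph{valid} if its lax reading implies $q(\vect Y)$ \emph{in the instance $U$}. We will never need to test validity.

\begin{lemma}[\textbf{\textit{Undoing a chase step}}]\label{lem:step}
Let $J'$ result from a well-sorted $J$ by one chase step with $\Sigma_s\cup\Sigma_t$, and let $\vect a$ be in $J$. If a valid diagram has a match in $J'$ with answer $\vect a$, then a valid diagram of no greater weight has a match in $J$ with answer $\vect a$.
\end{lemma}

\begin{proof}
Let $J'=J\cup\{\alpha\}$, where we may assume $\alpha\notin J$. Call the nulls created by the step \emph{fresh}. We use induction on the number of atoms of the diagram that are sent to $\alpha$. If there are none, then no matched atom contains a fresh null. Replacing all fresh values by one member of $C$ gives a match in $J$.

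Otherwise, let $\kappa$ be a cell with an atom sent to $\alpha$.

\smallskip\noindent\emph{Case 1: the step uses $\sigma\in\Sigma_s$.}
Let $\kappa_1,\ldots,\kappa_k$ be the cells reachable from $\kappa$ along wires with fresh values, including $\kappa$. None of them is a terminal. Take their union, unify all its atoms that are sent to $\alpha$, and replace the resulting atom by the body of $\sigma$ as in Lemma~\ref{lem:cells}(4).

The match and the chase step supply a unifier. So the MGUs exist, and they identify only terms with equal values. Fresh nulls occur only in $\alpha$, so the proviso of Lemma~\ref{lem:cells}(4) holds. No variable with a fresh value remains in an atom of the new cell. Delete its wires with fresh values, together with their ports, and call the result $\kappa'$. This cell is admissible, and its atoms are matched in $J$. Declare it soft if all $\kappa_i$ are soft and its degree is at least $2$, and hard otherwise.

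At least $k-1$ wires were deleted. So the degrees satisfy
\[\textstyle d'-2\leq\sum_i(d_i-2).\]
Each $\kappa_i$ has weight at least $d_i-2$, and at least $d_i-1$ if it is hard. Cells of degree at most $1$ have weight $0$. Hence the weight does not increase.

For validity, suppose first that the formula of $\kappa'$ holds in $U$. Since $U\models\sigma$, there are witnesses for the existential variables of $\sigma$, and thus one for each fresh null. Give each old variable or wire with a fresh value the corresponding witness. Give each other old variable the value of its image in $\kappa'$. Then the formulas of all $\kappa_i$ hold. Suppose next that $\kappa'$ is soft and its ports have a common value. Give that value to the deleted wires. Every $\kappa_i$ is soft and now has equal ports. Thus the new lax reading implies the old one in $U$.

\smallskip\noindent\emph{Case 2: $\alpha=t(b,c)$ is derived from $t(b,e),t(e,c)\in J$.}
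Let $t(s_1,s_2)$ be an atom of $\kappa$ sent to $\alpha$. First replace each variable of $\kappa$ whose value is in $C$ by that value. This preserves admissibility and validity. As $J'$ is well-sorted, all variables remaining in the atoms are harmful. By (A2) for the trivial unfolding, each $s_i$ is a constant or a variable that occurs exactly once in the atoms of $\kappa$.

If some $s_i$ is a variable carried by no port, change its value to $e$. The atom is then matched in $J$, and we are done.

Otherwise, for each variable $s_i$, let $m_i\geq1$ be the number of ports that carry it. Let $m_0$ be the number of other ports. Replace $\kappa$ by the following cells:
\begin{itemize}
\item $\kappa_0$, which has the other atoms of $\kappa$ and these $m_0$ ports;
\item $\tau_1$ and $\tau_2$, which have the atoms $t(s_1,W)$ and $t(W,s_2)$ respectively, have one port for each variable, and are wired together at $W$;
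\item for each variable $s_i$, a soft equality cell of degree $m_i+1$, which takes over the $m_i$ wire ends and is wired to the port of $\tau_i$ for $s_i$.
\end{itemize}
Rename their variables apart. They are admissible by Lemma~\ref{lem:cells}(1,2). Sending $W$ to $e$ matches $\tau_1$ and $\tau_2$ in $J$. We decide which of $\kappa_0$, $\tau_1$ and $\tau_2$ are soft as follows.
\begin{description}
\item[\rm(a)] \emph{Both $s_i$ are constants.} The cells $\tau_1$ and $\tau_2$ are hard and have weight $0$. The cell $\kappa_0$ keeps the status of $\kappa$, and hence its weight.
\item[\rm(b)] \emph{Exactly one is a variable, say $s_1$.} If $\kappa$ is soft and $m_0=0$, we instead replace $\kappa$ by a soft equality cell of the same degree, which has the same lax reading. Otherwise, $\tau_1$ is soft, and $\tau_2$ and $\kappa_0$ are hard. The new cells have total weight $m_1-1+\max(m_0-1,0)$.
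\item[\rm(c)] \emph{Both are variables, $\kappa$ is soft and $m_0=0$.} The cells $\tau_1$ and $\tau_2$ are soft, and $\kappa_0$ is hard. The total weight is $m_1+m_2-2$, as before.
\item[\rm(d)] \emph{Both are variables, and (c) does not apply.} The cell $\tau_1$ is soft, and $\tau_2$ and $\kappa_0$ are hard. The total weight is $m_1+m_2-1+\max(m_0-1,0)$.
\end{description}
Let $d$ be the degree of $\kappa$. The totals in (b) and (d) equal $d-2$ if $m_0\geq1$. They equal $d-1$ if $m_0=0$, and in that case $\kappa$ is hard. So the weight does not increase.

Suppose that the new lax reading holds in $U$. If at least one $\tau_i$ satisfies its formula, then $t(s_1,s_2)$ holds: either the other satisfies its formula too and we use transitivity, or the other has equal ports. Together with $\kappa_0$, this gives the lax reading of $\kappa$. If neither satisfies its formula, we are in (c), and all ports of the soft cell $\kappa$ are equal. So validity is preserved.
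\end{proof}

\begin{theorem}[\textbf{\textit{Regular invariants}}]\label{thm:inv}
For every constant-free UCQ $q(\vect Y)$ there is a path query $P'$ such that $q\vee P'$ is an invariant and is equivalent to $q$ in $U$.
\end{theorem}

\begin{proof}
Invariants are closed under disjunction, so let $q$ be a CQ. Represent it by a diagram with an atomic cell for each atom, an equality cell for each class of equated variables, and a terminal for each answer variable. Declare all these cells hard. Both readings are equivalent to $q$, so the diagram is valid. Let $N$ be its weight. In a diagram of weight at most $N$, all degrees are at most $N+2$.

Call a cell \emph{reduced} if each variable that occurs in two of its atoms is carried by a port. Up to equivalence of formulas, there are finitely many reduced cells of degree at most $N+2$. Indeed, the other variables can be quantified atom by atom, and the schema and $C$ are finite. Let $\Lambda$ contain one representative of each equivalence class of admissible reduced cells of these degrees.

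A \emph{link} is a soft cell of degree $2$. A diagram is \emph{normal} if
\begin{itemize}
\item its weight is at most $N$, and its non-terminal cells are copies of members of $\Lambda$;
\item it has at most $\max(1,|\vect Y|)$ connected components, none of which consists only of links.
\end{itemize}
Let $P'$ be the disjunction of the strict readings of all valid normal diagrams. Strict readings imply lax readings, so $P'$ implies $q$ in $U$.

\smallskip\noindent\emph{$P'$ is equivalent to a path query.}
In a normal diagram, a cell of degree at least $2$ that is not a link has positive weight. So there are at most $N$ such cells. In a connected component we have $\sum(d-2)\geq-2$, so it has at most $N+2$ cells of degree $1$. A cell of degree $0$ is a whole component. Hence the number of cells other than links is bounded.

Delete every link and join its two wires. Only finitely many \emph{skeletons} arise in this way. Fix one, and orient its $m$ wires. The normal diagrams with this skeleton are described by tuples in $(\Lambda_2^*)^m$, where $\Lambda_2$ consists of the members of $\Lambda$ of degree $2$. Deleting a link selects the disjunct $x_1=x_2$ in its lax reading, and so preserves validity. The valid tuples are therefore downward closed. By Theorem~\ref{thm:higman}, they form a finite union of products of regular languages. Each product gives a path query, with one path atom for each wire of the skeleton.

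\smallskip\noindent\emph{$q\vee P'$ is an invariant.}
Let $J$, $J'$ and $\vect a$ be as in the definition of invariants, with $J'\models(q\vee P')(\vect a)$. By Lemma~\ref{lem:step}, a valid diagram of weight at most $N$ has a match in $J$ with answer $\vect a$. In its non-terminal cells, replace the variables with values in $C$ by these values. The variables remaining in atoms are harmful. By (A1) for the trivial unfolding, these cells are now reduced. Replace them by their representatives in $\Lambda$.

The lax reading of a component without terminals is a sentence. If one of these sentences is false in $U$, keep only that component; the resulting diagram is vacuously valid. If all are true in $U$, delete all these components; validity is unaffected. A component consisting only of links is true in $U$, so it is never kept. In both cases we obtain a valid normal diagram that is matched in $J$. Hence $J\models P'(\vect a)$.
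\end{proof}

This proof does not compute $P'$. For decidability, its existence is enough.

\begin{theorem}[\textbf{\textit{Decidability}}]\label{thm:main}
BCQ-Ans under $\TR$ is decidable. This remains true if $\Sigma_f$ in {\rm(F)} is an arbitrary UCQ-rewritable set and the partition is part of the input.
\end{theorem}

\begin{proof}
For $\Sigma\in\TR$, a suitable partition can be found by the test in Theorem~\ref{thm:limits}(1). For $\rho\in\Sigma_g$ with frontier $\vect Y$, let $q_\rho(\vect Y)$ be the UCQ rewriting under $\Sigma_f$ of its body, with the other variables quantified. Let $q_Q$ be the rewriting of $Q$ under $\Sigma_f$. Let $k$ be $|C|$ plus the largest number of variables in a rule.

A \emph{certificate} consists of invariants $P_x=q_x\vee P'_x$, for $x\in\Sigma_g\cup\{Q\}$, such that some well-sorted instance $J\supseteq D$ of treewidth at most $k$ satisfies
\begin{equation}\label{eq:cert}
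\neg P_Q\ \wedge\bigwedge_{\rho\in\Sigma_g}\forall\vect Y\,\big(P_\rho(\vect Y)\ra\exists\vect Z\,\Psi_\rho(\vect Y,\vect Z)\big),
\end{equation}
where $\Psi_\rho$ is the head of $\rho$. By Lemma~\ref{lem:check} and Theorem~\ref{thm:mso}, we can decide whether given path queries form a certificate. We show that a certificate exists iff $D\cup\Sigma\not\models Q$. The algorithm then runs the chase and enumerates candidate certificates in parallel.

\smallskip\noindent\emph{Soundness.}
Given a certificate and $J$, put
\[M_1=\CHASE(J,\Sigma_s\cup\Sigma_t),\qquad M=\CHASE(M_1,\Sigma_f).\]
Then $M$ is well-sorted and, by (F), satisfies all rules outside $\Sigma_g$. If $M_1\models q_x(\vect a)$ with $\vect a$ in $J$, then $P_x(\vect a)$ holds after finitely many chase steps. By invariance, it holds in $J$. In particular $M_1\not\models q_Q$, so $M\not\models Q$.

Consider a match in $M$ of the body of $\rho\in\Sigma_g$, with frontier tuple $\vect a$. By (G), the guard, if there is one, is sent to an atom of $J$. The frontier variables outside the guard are not harmful, so they are sent into $C$. Thus $\vect a$ is in $J$. It follows that $M_1\models q_\rho(\vect a)$ and $J\models P_\rho(\vect a)$. By (\ref{eq:cert}), the head is satisfied. Hence $M$ is a countermodel.

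\smallskip\noindent\emph{Completeness.}
Suppose that $U\not\models Q$, and take the invariants given by Theorem~\ref{thm:inv}. Let $J\subseteq U$ consist of $D$ and the head atoms of all steps with $\Sigma_g$. It is well-sorted.

To decompose $J$, start with the root bag $C$. For each step with $\Sigma_g$, add a bag containing $C$ and the terms of its head. By (G), its guard, if there is one, is in $D$ or was produced by an earlier step with $\Sigma_g$. In the latter case attach the new bag to the bag of that step, and otherwise to the root. Every term of the new bag is fresh or belongs to its parent. So this is a tree decomposition of width at most $k$.

If $J\models P_\rho(\vect a)$, then $U\models P_\rho(\vect a)$, and so $U\models q_\rho(\vect a)$. Since $U\models\Sigma_f$, the body of $\rho$ has a match in $U$ with frontier tuple $\vect a$. Its head therefore holds in $J$. In the same way, $J\models P_Q$ would imply $U\models Q$. Thus $J$ satisfies (\ref{eq:cert}).
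\end{proof}

For the comparison with other classes, we recall their conditions in the form in which we use them.
\begin{itemize}
\item A \SC{g-guarded} rule has a body atom containing all variables attacked by cyclic variables. A \SC{w-guarded} rule has one containing all variables that occur only at affected positions, and these include all attacked variables.
\item In a \SC{shy} rule, no attacked variable occurs in two body atoms, and no two frontier variables in different body atoms have a common attacker.
\item For \emph{sticky} sets, a body variable is \emph{marked} if it is absent from the head. Recursively, it is also marked if some body atom $\beta$ with the head's predicate has marked variables at all its head positions. No marked variable may be repeated in a body. A \SC{tame} set is the union of a guarded set and a sticky set in which no head of the sticky set is compatible with a chosen guard.
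\item For \SC{wsj}, the rules are first closed under \emph{specialization}: a rule is instantiated by the MGU of its head and a compatible body atom of a rule already obtained. Marking is as above, except that the head must be an instance of $\beta$. A marked variable that occurs in two body atoms must occur at a position of finite rank.
\end{itemize}
A position is \emph{exposed} if it belongs to a transitive predicate, or is a head position of a frontier variable that has an exposed body position.

\begin{theorem}[\textbf{\textit{Comparison with other syntactic classes}}]\label{thm:compare}
Take \SC{wsj}, \SC{shy} and \SC{tame} in single-head form.
\begin{enumerate}
\item Each of \SC{wa}, \SC{w-guarded}, \SC{g-guarded}, \SC{wsj}, \SC{shy}, \SC{tame} and \SC{wr} is strictly contained in $\TR$.
\item A \SC{wsj} or \SC{shy} set remains in $\TR$ when transitivity rules are added, provided that no variable which is repeated in one of its bodies and is attacked by a cyclic variable has an exposed body position.
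\end{enumerate}
\end{theorem}

\begin{proof}
(1) For \SC{wr}, take $\Sigma_f=\Sigma$. For \SC{wa}, \SC{w-guarded} and \SC{g-guarded}, take $\Sigma_g=\Sigma$. The wild variables are then the cyclic ones, and a weakly-acyclic set has none. So (G) holds.

For the other classes, we associate a directed acyclic graph with a track. Its vertices are the variables of the rule copies and the argument positions of the leaves. Each body occurrence of a variable gives an edge to the head variable, or leaf position, that it meets in the child. The variables of the track are the connected components, and each source supplies a sink. A finite connected acyclic graph of out-degree at most one has exactly one sink. Hence the component of a split variable contains a variable that is repeated in a rule body.

We can also specialize the rule copies from the root downwards, and build the graph from the variables of the specialized rules and leaves. A variable then has one outgoing edge for each body \emph{atom} in which it occurs. So the component of a split variable contains a variable $V$ that occurs in two body atoms of a specialized rule.

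In both versions, an unmarked variable occurs in the head of its rule and, unless that rule is at the root, meets an unmarked variable of the parent. Its component therefore reaches the root.

For \SC{tame}, let $\Sigma_g$ and $\Sigma_s$ be the guarded and the sticky part. Then (G) holds by definition, and (S) holds because repeated variables are unmarked.

For \SC{wsj} and \SC{shy}, note that the existential variables of one rule have the same $\rightsquigarrow$-predecessors. So either all or none of them are cyclic. Put the rules that have a non-cyclic existential variable into $\Sigma_g$, and all others into $\Sigma_s$. The wild variables are the cyclic ones. No rule of $\Sigma_g$ has a harmful frontier variable, so (G) holds.

Consider a harmful split variable of a track, and take $V$ as above. For \SC{wsj}, all positions of $V$ have infinite rank. So $V$ is unmarked, and (S) follows. For \SC{shy}, specialization identifies only frontier variables. So $V$ comes from one attacked variable in two body atoms, or from two frontier variables in different atoms with a common attacker. Both are forbidden, and (S) holds vacuously.

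For strictness, consider $\Sigma_1\in\TR$. The existential variable of $\sigma_2$ is cyclic and attacks all three variables of $\sigma_1$. That rule has no guard, and its join variable is absent from its head. This excludes the first six classes. Example~\ref{ex:check} excludes \SC{wr}.

(2) Transitivity rules change neither $\POS$ nor $\rightsquigarrow$. Put them into $\Sigma_t$, and partition the other rules as above. Only (T) remains to be checked. Let a harmful variable occupy the position $o$ of a transitive leaf. In the first graph above, each rule variable with a path to $o$ has an exposed body position and is attacked by a cyclic variable. It is therefore not repeated, and has exactly one outgoing edge. So these variables, together with $o$, form a whole component whose only sink is $o$. This is (T).
\end{proof}

\begin{theorem}[\textbf{\textit{Membership and limits}}]\label{thm:limits}
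{\rm(1)} It is decidable whether $\Sigma\in\TR$. {\rm(2)} If Condition {\rm(T)} is dropped, BCQ-Ans becomes undecidable, even when $\Sigma_s$ is sticky and $\Sigma_f=\emptyset$.
\end{theorem}

\begin{proof}
(1) Try all partitions. Conditions (G) and (F) can be checked directly. A track is determined by a finite tree labeled with rules and predicates. Whether two argument occurrences carry the same variable is a reachability question in this tree, and so is MSO-definable. The same is then true of the proviso on existential variables, and of being harmful, a source or split. The existence of a track that violates (S) or (T) is thus an MSO satisfiability problem over finite trees, which is decidable \cite{TW68}.

(2) Take two context-free grammars in Chomsky normal form, with disjoint nonterminals and start symbols $S_1$ and $S_2$. Let $D$ consist of $\SF{n}(d_1,d_2,d_3)$ and the atoms $\SF{c}_i(d_i)$. For each letter $a$, the set $\Sigma_g$ contains
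\[\textstyle\SF{n}(X_1,X_2,X_3)\ra\exists Y_1Y_2Y_3\ \SF{n}(Y_1,Y_2,Y_3)\wedge\bigwedge_j\SF{c}_j(Y_j)\wedge\bigwedge_{i\neq j}a^{ij}(X_i,Y_j).\]
These rules create three copies of each word. For each production $A\ra a$ and all $i\neq j$, put $a^{ij}(X,Y)\ra A^{ij}(X,Y)$ into $\Sigma_s$. For each production $\pi:A\ra BB'$ and all $\{i,j,l\}=\{1,2,3\}$, declare $t_\pi^{ij}$ transitive and put into $\Sigma_s$ the rules
\begin{gather*}
B^{il}(X,Y)\ra t_\pi^{ij}(X,Y),\qquad B'^{\,lj}(X,Y)\ra t_\pi^{ij}(X,Y),\\
t_\pi^{ij}(X,Y)\wedge\SF{c}_i(X)\wedge\SF{c}_j(Y)\ra A^{ij}(X,Y).
\end{gather*}
No rule of $\Sigma_s$ loses a variable. So $\Sigma_s$ is sticky and (S) holds. Condition (G) holds with the guards $\SF{n}(X_1,X_2,X_3)$.

A $t_\pi^{ij}$-atom from an $i$-th copy to a $j$-th copy arises exactly from one $B^{il}$-atom followed by one $B'^{\,lj}$-atom. By induction, $A^{ij}$ relates the $i$-th copy of a word $u$ precisely to the $j$-th copies of the words $uv$ such that $A$ derives $v$. Hence $\exists XY\,S_1^{12}(X,Y)\wedge S_2^{12}(X,Y)$ is entailed iff the two languages share a nonempty word, which is undecidable.
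\end{proof}

We have shown that seven of the main decidable classes of TGDs lie in one recognizable class with decidable BCQ-Ans, and that this class also admits recursion through transitivity, subject to (G), (S), (T) and (F). Two limitations remain. Our procedure searches for invariants and yields no complexity bound. Condition (T) also excludes a test $t(X,X)$ on a harmful variable in $\Sigma_s$, so $\TR$ does not contain every set of linear and transitivity rules. We do not know whether such tests can be allowed together with cross products.

\end{document}
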